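# Three-Layer Neural Networks with Fixed Inner Weights Need $n+\Theta(d\log(2+n/d))$ Second-Layer Neurons for $d$ Inputs and $n$ Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper determines how many neurons the second hidden layer of a three-layer neural network (NN) needs in order to reproduce every continuous map from $[0,1]^d$ to $\mathbb R^n$, $d\ge2$. As in Kolmogorov's theorem, the signals entering that layer are continuous and fixed in advance. Its activations and the output weights are tuned to the target and stay bounded as the accuracy improves. In this setting the least number of neurons is $n+\Theta(d\log(2+n/d))$, whereas treating the outputs separately takes $n(2d+1)$. If any $d$ of the fixed signals are functionally independent, the least number equals the length of the shortest real linear code of dimension $n$ whose $\ell_1$ decoder corrects $d$ errors. This length is $2d+1$ for one output and $3d+1$ for two. The upper bounds also hold for approximation by standard NNs with one specially constructed smooth sigmoid. The lower bounds do not cover NNs whose inner weights are retuned.

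**Index Terms—** Error-correcting codes, Kolmogorov superposition, Multi-layer neural networks, Neuro-adaptive control.

## I. Introduction

Neural networks are widely used in feedback control to compensate for unknown dynamics [1]. Their size is usually chosen by trial and error. Aryankia and Selmic [2] proposed to fix it *a priori*. In their formation controller, each agent has a three-layer NN with $d=3n+4$ inputs, $n$ outputs, and $2d+2$ neurons in the second hidden layer.

That count comes from a theorem of Ismailov [3], which follows Maiorov and Pinkus [4] and was developed further in [5]. These results rest on Kolmogorov's theorem [6]: there are fixed continuous functions $\Phi_1,\dots,\Phi_{2d+1}$ such that every continuous scalar function on $[0,1]^d$ is a sum $\sum_q g_q(\Phi_q)$ with continuous $g_q$. Sternfeld [7] proved that $2d+1$ cannot be lowered for $d\ge2$, and Levin [8] gave another proof. Later fixed-size NNs use more explicit activations, fewer parameters or fewer neurons [9]–[11], again for scalar targets.

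The nonlinearity in a control problem is vector-valued, and all its components share the same hidden neurons. Applying the scalar theorem to each component, as in [12], takes $n(2d+1)$ second-layer neurons. Conversely, for fixed output weights, one can project the output orthogonally to $n-1$ of the weight vectors, and Sternfeld's theorem then gives the lower bound $n+2d$. We know of no earlier result between these two bounds. We show that neither is the answer in general.

The reason is a link with coding theory. In Kolmogorov's construction, up to $d$ neurons give an unreliable value at each point, and the others must outvote them. With several outputs, the vote becomes an error-correcting code. The relevant codes are those of compressed sensing [13], [14], or equivalently the centrally symmetric neighborly polytopes [15], [16].

The contributions are the following.

1. We prove that every such code can serve as the output layer of an NN that represents all continuous maps exactly (Theorem 1). Consequently, one smooth sigmoid gives arbitrary accuracy with $O(d^2+n)$ hidden neurons in total (Corollary 1).
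2. We prove the converse for fixed, functionally independent second-layer inputs and bounded output weights (Theorem 2). This gives the exact number of neurons in that class.
3. We prove that no fixed continuous second-layer inputs, independent or not, improve on $n+\Theta(d\log(2+n/d))$ when the output weights are bounded (Theorem 3). This holds for any width and depth of the preceding layers.

The construction uses the category method and the Lipschitz inner curves of Kahane [17]. The bounds on codes in Lemma 2 are known. The last step of Theorem 3 adapts the volume argument of [18].

Section II states the problem and collects the tools. Section III constructs the NN and proves the lower bounds. Section IV applies the results to the example of [2], and Section V concludes.

## II. Problem Formulation and Preliminaries

### A. Notations

Throughout, $d\ge2$, $n\ge1$, $X=[0,1]^d$ and $[m]=\{1,\dots,m\}$. The Euclidean norm is $\|\cdot\|$, and $\|f\|_\infty=\sup_x\|f(x)\|$. The standard basis vectors are $e_i$. For a vector or a map $\Phi$ with $m$ components and $S\subset[m]$, we write $\Phi_S=(\Phi_q)_{q\in S}$. The projection on coordinate $q$ is $\mathrm{pr}_q$. Interior, boundary and topological dimension are denoted by $\mathrm{int}$, $\partial$ and $\dim$. The constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

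### B. Category and Dimension Theory

A set is *meager* if it is a countable union of nowhere dense sets, and *comeager* if its complement is meager. Besides Baire's theorem, we use three standard facts about subsets of Euclidean spaces.

**Lemma 1** ([19, Sections 8 and 21], [20, Theorem VI 8])**.**

(a) A finite product of nonmeager sets is nonmeager.

(b) A continuous image of a $G_\delta$ set has the Baire property. Hence, if it is not comeager in an open set $D$, it is meager in some nonempty open subset of $D$.

(c) A compact set of dimension $j\ge1$ contains a $j$-dimensional Cantor manifold. This is a compact connected set of dimension $j$ that no subset of dimension at most $j-2$ disconnects.

### C. Problem Formulation

A three-layer NN with hidden widths $m_1$ and $m_2=m$ has the output

$$\hat y(x)=b+W^T\sigma_1\big(z_0+Z^T\sigma_2(v_0+V^Tx)\big),\tag{1}$$

where $W\in\mathbb R^{m\times n}$ has rows $W_1^T,\dots,W_m^T$. We call $\Phi(x)=Z^T\sigma_2(v_0+V^Tx)$ the *hidden map*.

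More generally, we allow any continuous $\Phi:X\to\mathbb R^m$ and give each second-layer neuron its own activation:

$$F(x)=b+\sum_{q=1}^m W_q\,g_q(\Phi_q(x)),\qquad g_q:\mathbb R\to[-1,1]\ \text{continuous}.\tag{2}$$

**Definition 1.** A hidden map $\Phi$ is *universal* for $n$ outputs if, for every continuous $f:X\to\mathbb R^n$, there is $B<\infty$ such that $f$ is a uniform limit of functions (2) with $\|b\|\le B$ and all $\|W_q\|\le B$.

**Definition 2.** A hidden map is *nondegenerate* if $m\ge d$ and $\Phi_S(O)$ has nonempty interior for every $S$ with $|S|=d$ and every nonempty open $O\subset X$.

The objective is to find the least $m$ for which a universal hidden map exists. We denote it by $m(d,n)$. The least $m$ among nondegenerate universal maps is denoted by $m_{\rm nd}(d,n)$.

**Remark 1.** In Definition 1, the parameters $b$, $W$ and $g_q$ may depend on both the target and the accuracy. In particular, the thresholds $z_0$ may be tuned. The bound $B$ corresponds to the usual assumption of bounded ideal output weights [2, Assumption 4]. Only $\Phi$ is fixed.

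### D. Error-Correcting Matrices

**Definition 3.** A matrix $W\in\mathbb R^{m\times n}$ is *$d$-correcting* if

$$\sum_{q\in S}|W_q^T\theta|<\sum_{q\notin S}|W_q^T\theta|\qquad\text{for all }\theta\ne0\text{ and }|S|\le d.\tag{3}$$

The least $m$ for which such a matrix exists is $c(d,n)$.

Condition (3) is the null space property of the range of $W$. It holds exactly when $\ell_1$ minimization recovers every $\theta$ from $W\theta$ after any $d$ entries have been corrupted [13], [14]. By compactness of the unit sphere, it survives small perturbations of $W$.

**Lemma 2** ([13]–[16])**.**

(a) There is an absolute constant $C$ such that $c(d,n)\le n+Cd\ln(2+n/d)$.

(b) $c(d,1)=2d+1$ and $c(d,2)=3d+1$.

*Proof:* (a) We use the following result [14, Chapters 4, 6 and 9]. There is an absolute constant $C_0$ such that, if $d\le m$ and $r\ge C_0d\ln(em/d)$, some $r\times m$ matrix satisfies $\sum_{q\in S}|u_q|<\sum_{q\notin S}|u_q|$ for all nonzero $u$ in its kernel and all $|S|\le d$.

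Put $L=\ln(2+n/d)$, $r=\lceil C_1dL\rceil$ and $m=n+r$. Then $\ln(em/d)\le L+\ln(e(1+C_1))$, so the hypothesis holds for a large absolute constant $C_1$. Take $n$ independent kernel vectors as the columns of $W$.

(b) Let $n=1$. A column of $2d+1$ ones satisfies (3). If $m\le2d$, then (3) cannot hold for both halves of a partition of $[m]$ into sets of size at most $d$.

Let $n=2$, $m=3d+1$ and $\alpha=\pi/(2m)$, and take

$$W_q=\big[\cos(\pi q/m),\ \sin(\pi q/m)\big]^T.\tag{4}$$

For a unit vector $\theta$, the numbers $|W_q^T\theta|$ are the cosines of $m$ angles in $[-\pi/2,\pi/2)$ with spacing $2\alpha$. Their sum is at least $\cos\alpha/\sin\alpha$. The $d$ largest belong to consecutive angles, so their sum is at most $\sin(d\alpha)/\sin\alpha$. Since $d\alpha=\pi/6-\alpha/3$,

$$\cos\alpha-2\sin(d\alpha)=\sin(\alpha/3)\big(\sqrt3-2\sin(2\alpha/3)\big)>0.$$

Hence (3) holds.

Now suppose that (3) holds with $n=2$ and $m\le3d$. After a perturbation, the rows are nonzero and pairwise nonparallel. Choose three lines through the origin that contain no row and cut the plane into three double sectors, each containing at most $d$ rows. Choose normals to these lines with $\theta_1+\theta_2+\theta_3=0$.

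Let $S_i$ index the rows in the double sector not adjacent to line $i$. For $q\in S_i$ and $\{i,j,k\}=\{1,2,3\}$, we have $|W_q^T\theta_i|=|W_q^T\theta_j|+|W_q^T\theta_k|$. Adding (3) for the three pairs $(S_i,\theta_i)$ therefore gives a strict inequality between equal numbers. ∎

## III. Network Design

### A. Error-Correcting Output Layer

The integer $\ell$ below is the largest number of second-layer neurons that share one input signal. Taking $\ell=1$ gives the smallest second layer, and larger values can shrink the first layer.

**Theorem 1.** Let $\ell\ge1$, let $W\in\mathbb R^{m\times n}$ be $d\ell$-correcting, and put $k=\lceil m/\ell\rceil$. Let $\lambda_1,\dots,\lambda_d>0$ be linearly independent over $\mathbb Q$. There are nondecreasing 1-Lipschitz functions $\gamma_1,\dots,\gamma_k$ on $[0,1]$ such that every continuous $f:X\to\mathbb R^n$ can be written as

$$f(x)=\sum_{q=1}^mW_q\,g_q(\Phi_q(x)),\qquad \Phi_q(x)=\sum_{p=1}^d\lambda_p\gamma_{\lceil q/\ell\rceil}(x_p),\tag{5}$$

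with bounded continuous scalar functions $g_q$. If $\ell=1$, the map $\Phi$ can be chosen nondegenerate.

*Proof:* Let $\mathcal P$ be the set of maps $\gamma:[0,1]\to\mathbb R^k$ with nondecreasing components, $\gamma(0)=0$ and $\sum_j\gamma_j(t)=t$. The components are 1-Lipschitz, and $\mathcal P$ is complete in the uniform metric.

*Step 1: Staircases.* Divide $[0,1]$ into $K$ equal intervals, and divide each of these into $k$ closed pieces of positive rational length. Call $\gamma\in\mathcal P$ a *staircase of order $K$* if only $\gamma_j$ increases on each $j$-th piece. Every element of $\mathcal P$ is within $2/K$ of such a staircase in each component. Indeed, it suffices to choose the lengths within $K^{-2}$ of its increments.

The maximal intervals of constancy of a staircase component $\gamma_j$ have length at most $2/K$ and carry distinct rational values. Call a product of $d$ such intervals of $\gamma_{\lceil q/\ell\rceil}$ a *$q$-cell*. The function $\Phi_q$ is constant on each $q$-cell. By the choice of the $\lambda_p$, it takes different values on different $q$-cells.

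Each coordinate $x_p$ lies in a piece on which all but one of the $\gamma_j$ are constant. Thus every $x\in X$ lies in a $q$-cell for all but at most $d\ell$ indices $q$.

*Step 2: One correction.* Define

$$\kappa=\min_{\|\theta\|=1,\ |S|\le d\ell}\Big(\sum_{q\notin S}|W_q^T\theta|-\sum_{q\in S}|W_q^T\theta|\Big),\qquad \Gamma=\sum_q\|W_q\|.$$

Then $0<\kappa\le\Gamma$. Let $f$ be continuous with $\|f\|_\infty\le1$. Take a staircase of so high an order that $f$ varies by at most $\kappa/(8\Gamma)$ on each cell.

For each $q$-cell with center $a$, set $g_q(\Phi_q(a))=\mathrm{sgn}(W_q^Tf(a))$. Extend $g_q$ continuously to $\mathbb R$ with $|g_q|\le1$, and put $F=\sum_qW_qg_q(\Phi_q)$. If $x$ lies in a $q$-cell, then

$$g_q(\Phi_q(x))\,W_q^Tf(x)\ge|W_q^Tf(x)|-\frac{\kappa\|W_q\|}{4\Gamma}.$$

For the remaining indices, the left side is at least $-|W_q^Tf(x)|$. With $\rho=\|f(x)\|$, summation gives $f(x)^TF(x)\ge\kappa(\rho-1/4)$. Also, $\|F(x)\|\le\Gamma$.

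Put $\eta=\kappa/(2\Gamma^2)$ and $\beta=\kappa^2/\Gamma^2\in(0,1]$. Then

$$\|f(x)-\eta F(x)\|^2\le\rho^2-\beta\rho+\frac\beta2\le1-\frac\beta2.\tag{6}$$

The last inequality holds by convexity in $\rho\in[0,1]$.

*Step 3: Iteration.* Fix numbers with $\sqrt{1-\beta/2}<\vartheta_0<\vartheta<1$ and a dense sequence $(f_i)$ in the unit ball of $C(X;\mathbb R^n)$. Let $\mathcal U_i$ be the set of $\gamma\in\mathcal P$ for which

$$\Big\|f_i-\sum_qW_qg_q(\Phi_q)\Big\|_\infty<\vartheta_0$$

for some continuous $g_q$ with $|g_q|\le\eta$. This set is open, and it is dense by Steps 1 and 2.

Choose $\gamma\in\bigcap_i\mathcal U_i$. Every continuous $f$ is then within $\vartheta\|f\|_\infty$ of a sum with $|g_q|\le\eta\|f\|_\infty$. Apply this repeatedly to the remainder. The series of outer functions converge uniformly and give (5).

*Step 4: Nondegeneracy.* Let $\ell=1$, and note that (3) implies $m>d$. Fix $S=\{q_1,\dots,q_d\}$ and a rational open box $O\subset X$. For a staircase of high order, $O$ contains a product of pieces on whose $p$-th factor $\gamma_{q_p}$ increases. On this product, $\Phi_{q_p}(x)=\lambda_px_p+\text{const}$.

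By the Poincaré–Miranda theorem, $\Phi_S(O)$ contains a box for every $\gamma$ near this staircase. The required property therefore holds on a dense open subset of $\mathcal P$. Include these countably many subsets in the intersection of Step 3. ∎

The device of [3], [4] converts (5) into an NN with a single activation.

**Corollary 1.** For each $\delta>0$ there is $\sigma\in C^\infty(\mathbb R)$, uniformly within $\delta$ of the logistic function and with the same limits at $\pm\infty$, that has the following property. For all $d$, $n$ and $\ell$, the NNs (1) with $\sigma_1=\sigma_2=\sigma$ and

$$m_2=c(d\ell,n),\qquad m_1=d\lceil m_2/\ell\rceil$$

are dense in $C(X;\mathbb R^n)$. The choice $\ell=\lceil n/d\rceil$ gives $m_1=O(d^2)$ and $m_2=O(n+d)$.

*Proof:* Enumerate the rational polynomials as $P_J,P_{J+1},\dots$. Choose $\eta_j>0$ with $\eta_j|P_j|\le2^{-j}$ on $[-1,2]$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[0,1]$, and supported in $(-1,2)$. With $\sigma_0(t)=1/(1+e^{-t})$, define

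$$\sigma(t)=\sigma_0(t)+\sum_{j\ge J}\chi(t-3j)\big[1+\eta_jP_j(t-3j)-\sigma_0(t)\big].$$

For large $J$, this function is within $\delta$ of $\sigma_0$ and has the same limits. It equals $1+\eta_jP_j(t-3j)$ on $[3j,3j+1]$.

Hence every continuous function on a compact interval is a uniform limit of functions $a_1\sigma(a_2t+a_3)+a_4$. In (5), approximate first the $g_q$ and then the $\gamma_j$ in this way. The final estimates follow from Lemma 2(a). ∎

**Remark 2.** As in [3], [5], this activation need not be monotone, and the weights depend on the accuracy. No claim is made for the logistic function itself.

### B. Optimality Analysis

In this subsection, $\Phi:X\to\mathbb R^m$ is universal for $n$ outputs. We represent a discontinuous target and examine how much each $g_q$ oscillates at a discontinuity. The first lemma makes such targets available.

**Lemma 3.** For every function $f:X\to\mathbb R^n$ with $\|f\|_\infty\le1$, there are a continuous $f_0$, a matrix $W$, and bounded, possibly discontinuous, functions $g_q$ such that

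$$f(x)+f_0(x)=\sum_qW_qg_q(\Phi_q(x))\qquad\text{for all }x\in X.\tag{7}$$

*Proof:* Let $E_B$ be the uniform closure of the functions (2) with bound $B$. The sets $E_1,E_2,\dots$ cover $C(X;\mathbb R^n)$. By Baire's theorem, some $E_B$ contains a closed ball with center $f_1$ and radius $\rho>0$.

Consider all triples $(b,W,g)$ with bound $B$ and arbitrary $g_q:\mathbb R\to[-1,1]$. They form a compact space in the product topology. For each $x\in X$ and $\varepsilon>0$, the condition

$$\Big\|f_1(x)+\rho f(x)-b-\sum_qW_qg_q(\Phi_q(x))\Big\|\le\varepsilon$$

is closed. Any finitely many of these conditions can be met, since on a finite set $f$ agrees with a continuous function of norm at most one. So all of them can be met at once. Divide by $\rho$ and put $f_0=(f_1-b)/\rho$. ∎

We next localize. After shrinking a ball finitely many times, we obtain an open ball $O_0\subset X$ such that every nonempty $S\subset[m]$ is of one of two kinds:

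- $S$ is *independent*: $\Phi_S(O)$ has nonempty interior for every nonempty open $O\subset O_0$.
- $\Phi_S(O_0)$ has empty interior. Being $\sigma$-compact, it is then meager.

Nonempty subsets of independent sets are independent. If $\{q\}$ is not independent, $\Phi_q$ is constant on $O_0$. If $S$ is independent, preimages of meager sets under $\Phi_S$ are meager in $O_0$. From now on, all open subsets of $X$ lie in $O_0$.

For a point $x^0\in O_0$, put $t=\Phi(x^0)$ and $\Pi_q=\{x\in O_0:\Phi_q(x)=t_q\}$. Call $x^0$ *regular* if the following hold for every independent $S$ and every open $O$.

(R1) If $x^0\in O$, then $t_S\in\mathrm{int}\,\Phi_S(O)$.

(R2) If $q\in S$ and $O$ meets $\Pi_q$, then $t_q\in\mathrm{pr}_q(\mathrm{int}\,\Phi_S(O))$.

**Lemma 4.** Regular points are dense in $O_0$.

*Proof:* It suffices to check (R1) and (R2) for rational balls $O$. By independence, the open set $D=\mathrm{int}\,\Phi_S(O)$ is dense in $\Phi_S(O)$. Thus (R1) can fail only if $t_S\in\partial D$, and (R2) only if $t_q\in\partial(\mathrm{pr}_qD)$. Boundaries of open sets are nowhere dense. These countably many conditions therefore exclude a meager set of points $x^0$. ∎

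Fix a representation (7) and a regular point $x^0$. Call a set $A\subset\mathbb R$ *large at $t_q$* if it is nonmeager in every neighborhood of $t_q$. When $\Phi_q$ is not constant on $O_0$, define

$$M_q=\sup\{a:\{g_q>a\}\text{ is large at }t_q\},\qquad L_q=\inf\{a:\{g_q<a\}\text{ is large at }t_q\}.$$

The *oscillation* of neuron $q$ at $x^0$ is $w_q=M_q-L_q\ge0$. If $\Phi_q$ is constant on $O_0$, set $w_q=0$.

Let $S$ be independent. An open set $U$ is *$S$-thick* at $x^0$ if

$$\Big(\prod_{q\in S}A_q\Big)\cap\mathrm{int}\,\Phi_S(U\cap O)\quad\text{is nonmeager}\tag{8}$$

for every open neighborhood $O$ of $x^0$ and all sets $A_q$ large at $t_q$. For $S=\emptyset$, thickness means that $x^0$ lies in the closure of $U$.

The next lemma says that, on a thick set, the neurons in $S$ can be driven to their extreme values simultaneously.

**Lemma 5.** Let $S$ be independent or empty, and let $U,U'$ be $S$-thick at $x^0$. Suppose that $f\equiv y$ on $U$ and $f\equiv y'$ on $U'$. For every $\tau\in\{-1,1\}^S$ there is $h\in\mathbb R^m$ such that

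$$W^Th=y-y',\qquad |h_q|\le w_q\ \ (q\in[m]),\qquad h_q=\tau_qw_q\ \ (q\in S).\tag{9}$$

*Proof:* Fix $\varepsilon>0$. Take a neighborhood $O$ of $x^0$ on which $f_0$ varies by less than $\varepsilon$. If $O$ is small enough, it contains a dense $G_\delta$ set $G$ on which

$$L_q-\varepsilon\le g_q(\Phi_q(x))\le M_q+\varepsilon$$

for every nonconstant $\Phi_q$.

Suppose that $S\ne\emptyset$. We claim that $\Phi_S(G\cap U)$ is comeager in $\mathrm{int}\,\Phi_S(U\cap O)$. Otherwise, by Lemma 1(b), it is meager in some nonempty open subset $D$. Then $G\cap U\cap\Phi_S^{-1}(D)$ is meager. But this set is comeager in the nonempty open set $O\cap U\cap\Phi_S^{-1}(D)$, a contradiction.

Apply (8) with $A_q=\{g_q>M_q-\varepsilon\}$ if $\tau_q=1$, and with $A_q=\{g_q<L_q+\varepsilon\}$ if $\tau_q=-1$. By the claim, some $x\in G\cap U$ has $\Phi_q(x)\in A_q$ for all $q\in S$. In the same way, choose $x'\in G\cap U'$ for the signs $-\tau$. If $S=\emptyset$, take any $x\in G\cap U$ and $x'\in G\cap U'$.

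The vector with entries $h_q=g_q(\Phi_q(x))-g_q(\Phi_q(x'))$ satisfies each condition in (9) up to an error of $2\varepsilon$. Let $\varepsilon\to0$ along a sequence for which $h$ converges. ∎

**Theorem 2.** For all $d\ge2$ and $n\ge1$,

$$m_{\rm nd}(d,n)=c(d,n).$$

In particular, $m_{\rm nd}(d,2)=3d+1$.

*Proof:* Theorem 1 gives $m_{\rm nd}(d,n)\le c(d,n)$. Conversely, let $\Phi$ be universal and nondegenerate. Every nonempty set of at most $d$ indices is then independent.

*Step 1: Thick sets.* At a regular point $x^0$, define the disjoint open sets

$$U_q=\{x\in O_0:\ |\Phi_q(x)-t_q|<|\Phi_j(x)-t_j|\text{ for all }j\ne q\}.$$

We show that $U_q$ is $S$-thick whenever $|S|=d$ and $q\in S$.

Apply (R2) to a pair $\{q,j\}$. It shows that every open set meeting $\Pi_q$ contains a point of $\Pi_q\setminus\Pi_j$. Thus $\Pi_q\cap\Pi_j$ is nowhere dense in $\Pi_q$. It follows that $U_q\cap\Pi_q=\Pi_q\setminus\bigcup_{j\ne q}\Pi_j$ is dense in $\Pi_q$.

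Let $O$ be a neighborhood of $x^0$, and put $S'=S\setminus\{q\}$. By (R1), there is an open box $D\ni t_{S'}$ with $\{t_q\}\times D\subset\Phi_S(O)$. For any nonempty open $D'\subset D$, the set $O\cap\Phi_{S'}^{-1}(D')$ meets $\Pi_q$. Hence so does its intersection with $U_q$. By (R2), $\mathrm{int}\,\Phi_S(U_q\cap O)$ meets $\{t_q\}\times D'$.

Consequently, there are countably many open boxes

$$I_i\times D_i\subset\mathrm{int}\,\Phi_S(U_q\cap O),\qquad t_q\in I_i,$$

with $\bigcup_iD_i$ dense in $D$. Let the sets $A_j$, $j\in S$, be large at $t_j$. By Lemma 1(a), $\prod_{j\in S'}A_j$ is nonmeager in $D$, and hence in some $D_i$. The set $A_q\cap I_i$ is also nonmeager. Lemma 1(a) now gives (8).

*Step 2: The target.* Choose distinct regular points $x^{i,q}$ for $i\in[n]$ and $q\in[m]$, and surround them by disjoint open balls. Within the ball around $x^{i,q}$, let $f=e_i$ on that point's set $U_q$. Let $f=0$ everywhere else. Take a representation (7), and let $w^{i,q}$ be the vector of oscillations at $x^{i,q}$.

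Fix $S$ with $|S|=d$ and $\theta\ne0$. Consider the linear function

$$\Delta(w)=\sum_{j\notin S}w_j|W_j^T\theta|-\sum_{j\in S}w_j|W_j^T\theta|.$$

Choose signs with $\tau_jW_j^T\theta\ge0$ for $j\in S$. Any $h$ satisfying (9) then gives

$$\theta^T(y-y')=\sum_jh_jW_j^T\theta\ge-\Delta(w).\tag{10}$$

Work at $x^{i,q}$, with the sets $U_j$ restricted to its ball. Since $d\ge2$, there is $j\in S\setminus\{q\}$. Lemma 5 with $U=U'=U_j$, together with (10), gives $\Delta(w^{i,q})\ge0$. If $q\in S$, we may also take $(U,U')=(U_q,U_j)$ or $(U_j,U_q)$. This gives $\Delta(w^{i,q})\ge|\theta_i|$.

*Step 3: The code.* The vector $\bar w=\sum_{i,q}w^{i,q}$ does not depend on $S$ or $\theta$, and

$$\Delta(\bar w)\ge d\sum_i|\theta_i|>0.$$

Thus the matrix with rows $\bar w_jW_j^T$ satisfies (3) for $|S|=d$, and therefore for $|S|\le d$. Hence $m\ge c(d,n)$. ∎

**Remark 3.** Suppose that the rows of the output matrix are prescribed up to scaling. The matrix in Lemma 3 then has the same form. So a given $W$ yields exact representation of all continuous maps with some nondegenerate $\Phi$ if and only if its rows can be rescaled to satisfy (3).

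To remove the nondegeneracy assumption, we show that every universal map has many independent sets. Fix a closed ball $Y\subset O_0$. Call a set $S$ with $1\le|S|\le d$ *free* if

$$T_S=\{a\in\mathbb R^S:\ \dim(Y\cap\Phi_S^{-1}(a))\ge d-|S|\}$$

is nonmeager. The empty set is also called free, with the single fiber $Y$. Since $T_S\subset\Phi_S(O_0)$, nonempty free sets are independent.

**Lemma 6.** If $S$ is free and $|S|<d$, then $S\cup\{q\}$ is free for at least $n$ indices $q\notin S$.

*Proof:* For $a\in T_S$, Lemma 1(c) gives a Cantor manifold $Y_a$ in the fiber over $a$, with $\dim Y_a\ge d-|S|\ge1$.

At least $n$ of the functions $\Phi_q$ are nonconstant on $Y_a$. Otherwise every function (2), and every limit of such functions, would map any $n+1$ points of $Y_a$ to affinely dependent points. This contradicts universality. None of these indices lies in $S$.

For each such $q$, choose a rational open interval $I_q\subset\Phi_q(Y_a)$. Every level set of $\Phi_q$ with value in $I_q$ disconnects $Y_a$. Its intersection with $Y_a$ therefore has dimension at least $d-|S|-1$.

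There are only countably many choices of indices and intervals. One choice is thus shared by a nonmeager set $T\subset T_S$. For each of its indices, $T\times I_q\subset T_{S\cup\{q\}}$. This set is nonmeager by Lemma 1(a). ∎

**Theorem 3.** There is an absolute constant $C$ such that, for all $d\ge2$ and $n\ge1$,

$$n+\frac d{16}\ln\Big(2+\frac nd\Big)\ \le\ m(d,n)\ \le\ n+Cd\ln\Big(2+\frac nd\Big).\tag{11}$$

*Proof:* The upper bound follows from Theorem 1 and Lemma 2(a). For the lower bound, let $\Phi$ be universal and put $r=m-n$. By Lemma 6, there is a free set of size $d-1$ with at least $n$ indices outside it. Hence $r\ge d-1$.

*Step 1: The target.* Fix a regular point $x^0$. The sets $\Pi_q$ of the nonconstant $\Phi_q$ are nowhere dense and closed in $O_0$. Choose disjoint closed balls $B_1,B_2,\dots$ in $O_0$ that miss these sets and converge to $x^0$. Let $f$ be constant on each ball, taking each of the values $e_1,\dots,e_n$ infinitely often. Let $f=0$ elsewhere, and put

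$$U=O_0\setminus\Big(\{x^0\}\cup\bigcup_iB_i\Big).$$

We show that this open set is $S$-thick for every independent $S$ with $|S|\ge2$. Let $O$ and the sets $A_j$ be as in (8). By (R1), $\Phi_S(O)$ contains an open box $\prod_{j\in S}I_j$ around $t_S$. Take distinct $q,q'\in S$.

Remove from $I_q$ a closed interval around $t_q$, so small that $A_q$ is nonmeager in what remains. Only finitely many balls $B_i$ have $\Phi_q$-images meeting the remainder. Their $\Phi_{q'}$-images are compact and miss $t_{q'}$, so we can shrink $I_{q'}$ around $t_{q'}$ to avoid them. The resulting open product lies in $\Phi_S(U\cap O)$. Lemma 1(a) gives (8).

Independent pairs exist by Lemma 6, so $x^0$ also lies in the closure of $U$.

*Step 2: A seminorm of low rank.* Take a representation (7), with oscillations $w$ at $x^0$, and put $P=\{q:w_q>0\}$. Apply Lemma 5 with $S=\emptyset$ to the interior of $\{f=e_i\}$ and to $U$. It shows that each $e_i$ lies in the span of $\{W_q:q\in P\}$. Hence $|P|\ge n$ and $\dim\ker W^T=r$.

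On $\mathbb R^P$, define

$$N(v)=\max\Big\{\sum_{q\in P}\frac{v_qh_q}{w_q}:\ W^Th=0,\ \ |h_q|\le w_q\text{ for all }q\Big\}.$$

This seminorm induces a norm on a space of dimension at most $r$, and $N(e_q)\le1$. By Step 1 and Lemma 5 with $U'=U$,

$$N\Big(\sum_{q\in S}\tau_qe_q\Big)=|S|\tag{12}$$

for every independent $S\subset P$ with $|S|\ge2$ and all signs $\tau_q$.

*Step 3: Volume comparison.* Put $s=\lfloor d/2\rfloor$, and assume for now that $r\le n$. Draw $q_1,\dots,q_{2s}$ independently and uniformly from $P$. Set

$$v=\sum_{i\le s}e_{q_i},\qquad v'=\sum_{i>s}e_{q_i}.$$

Both vectors lie in the $N$-ball of radius $s$. By comparison of volumes, a maximal $s/2$-separated subset of this ball has at most $5^r$ points. The ball thus splits into at most $5^r$ classes, within each of which all distances are less than $s$. Since $v$ and $v'$ are independent and identically distributed,

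$$\Pr\{N(v-v')<s\}\ge5^{-r}.\tag{13}$$

Now start from $S=\emptyset$ and examine the draws in order. Accept $q_i$ and add it to $S$ if $q_i\notin S$ and $S\cup\{q_i\}$ is free. By Lemma 6, each draw is rejected with conditional probability at most $r/n$.

Suppose that the number $\nu$ of rejections is at most $s/2$. Then at least two draws are accepted. Equation (12) and the triangle inequality give $N(v-v')\ge(2s-\nu)-\nu\ge s$. A union bound over the rejected positions therefore yields

$$\Pr\{N(v-v')<s\}\le\Pr\{\nu>s/2\}\le4^s(r/n)^{s/2}.\tag{14}$$

From (13) and (14),

$$n\le16\,r\,5^{2r/s}.$$

This inequality is also true if $r>n$.

Finally, put $\xi=r/d\ge1/2$. Since $s\ge d/3$, we obtain

$$2+\frac nd\le17\,\xi\,5^{6\xi}\le e^{16\xi},$$

where the last step uses $\ln(17\xi)\le17\xi/e$ and $17/e+6\ln5<16$. This is the lower bound in (11). ∎

## IV. Design Example

The agents simulated in [2] are two-link arms, for which $n=2$ and $d=10$. Take $m=31$ and the output weights (4), which are unit vectors at equally spaced angles. Their margin in (3) is

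$$\kappa\ge\frac{\cos(\pi/62)-2\sin(10\pi/62)}{\sin(\pi/62)}>0.55.$$

By Theorem 1, one fixed hidden map and this fixed output layer represent every continuous two-component nonlinearity on a given box. Only the 31 scalar functions $g_q$ depend on the agent.

| Design | Second-layer neurons | Status under Definition 1 |
|---|---|---|
| Rule $2d+2$ used in [2] | 22 | No nondegenerate hidden map is universal |
| Scalar theorem applied to each output | 42 | Universal |
| Output weights (4) | 31 | Universal, and least among nondegenerate maps |

For the whole family $d=3n+4$ considered in [2], Theorem 3 gives $m(d,n)=\Theta(n)$. The componentwise construction uses $6n^2+9n$ second-layer neurons. A second layer of linear size is therefore sufficient, although this does not follow from the scalar theorem.

The 31-neuron design has 310 neurons in its first layer. In the scalar result [5, Theorem 2.1], each second-layer neuron also has its own $d$ first-layer thresholds, so the fully connected first layer has order $d^2$ neurons there as well. We have not minimized this layer.

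## V. Conclusion

This paper determined the size of the second hidden layer of a three-layer NN with $d\ge2$ inputs, $n$ outputs, a fixed continuous hidden map, and bounded activations and output weights. The number of neurons needed beyond one per output is of order $d\log(2+n/d)$. For nondegenerate hidden maps, the exact width is the length of a shortest real code that corrects $d$ errors by $\ell_1$ decoding.

We have not settled whether degenerate hidden maps can lower the exact value, or whether retuning the inner weights can lower the order. The results concern representation and approximation, and they do not establish convergence of an online tuning law.

## References

[1] F. L. Lewis, S. Jagannathan, and A. Yeşildirek, *Neural Network Control of Robot Manipulators and Nonlinear Systems*. Taylor & Francis, 1999.

[2] K. Aryankia and R. R. Selmic, "Formation control of nonlinear multi-agent systems using three-layer neural networks," arXiv:2203.04381, 2022.

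[3] V. E. Ismailov, "On the approximation by neural networks with bounded number of neurons in hidden layers," *J. Math. Anal. Appl.*, vol. 417, pp. 963–969, 2014.

[4] V. Maiorov and A. Pinkus, "Lower bounds for approximation by MLP neural networks," *Neurocomputing*, vol. 25, pp. 81–91, 1999.

[5] N. J. Guliyev and V. E. Ismailov, "Approximation capability of two hidden layer feedforward neural networks with fixed weights," *Neurocomputing*, vol. 316, pp. 262–269, 2018.

[6] A. N. Kolmogorov, "On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition," *Dokl. Akad. Nauk SSSR*, vol. 114, pp. 953–956, 1957.

[7] Y. Sternfeld, "Dimension, superposition of functions and separation of points, in compact metric spaces," *Israel J. Math.*, vol. 50, pp. 13–53, 1985.

[8] M. Levin, "Dimension and superposition of continuous functions," *Israel J. Math.*, vol. 70, pp. 205–218, 1990.

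[9] D. Yarotsky, "Elementary superexpressive activations," in *Proc. Int. Conf. Machine Learning*, 2021.

[10] A. Maiti, M. Michelle, and H. Yang, "Optimal neural network approximation for high-dimensional continuous functions," arXiv:2409.02363, 2024.

[11] Z. Cheng, L.-L. Wang, and Z. Wang, "Arbitrary-accuracy neural approximation with optimal neuron count and optimal bit complexity," arXiv:2609.35628, 2026.

[12] R. Hecht-Nielsen, "Kolmogorov's mapping neural network existence theorem," in *Proc. IEEE Int. Conf. Neural Networks*, 1987.

[13] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inf. Theory*, vol. 51, pp. 4203–4215, 2005.

[14] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[15] P. McMullen and G. C. Shephard, "Diagrams for centrally symmetric polytopes," *Mathematika*, vol. 15, pp. 123–138, 1968.

[16] N. Linial and I. Novik, "How neighborly can a centrally symmetric polytope be?" *Discrete Comput. Geom.*, vol. 36, pp. 273–281, 2006.

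[17] J.-P. Kahane, "Sur le théorème de superposition de Kolmogorov," *J. Approx. Theory*, vol. 13, pp. 229–234, 1975.

[18] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, "The Gelfand widths of $\ell_p$-balls for $0<p\le1$," *J. Complexity*, vol. 26, pp. 629–640, 2010.

[19] A. S. Kechris, *Classical Descriptive Set Theory*. Springer, 1995.

[20] W. Hurewicz and H. Wallman, *Dimension Theory*. Princeton Univ. Press, 1941.
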